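# Near-Minimax Synthetic Treatment Groups for Discrete Outcomes with Arbitrarily Many Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how accurately a treated mean can be transported from $N$ randomized trials to a population in which only controls are observed. Zhang, Liu and Zhang identified this mean when the target control distribution is a mixture of the trial control distributions and all populations share the regression of the treated on the control potential outcome. We study their model with convex mixture weights, a bounded treated outcome, a control outcome with $k$ levels, $L$ equally likely covariate strata, and $n$ units per arm in each stratum. The trials need not be separated. We prove that the minimax absolute error is
$$\min\{1,\;k^{1/4}n^{-1/2}+k^{1/2}n^{-3/4}\}$$
up to powers of $\log(NkLn)$. Apart from logarithms, more trials cost nothing and errors do not average out over strata. The rate is attained by matching the control groups in a kernel chosen by optimal design and adding a ridge correction. In contrast, when $N\ge k$, every average of the treated means with convex weights computed from the control data has worst-case error at least of order $\min\{1,\sqrt{k/n}\}$, even though the true weights are convex.

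## 1 Introduction

A treatment has often been tested in several randomized trials, but not in the population where it is to be used. For that population, only records under the old treatment exist. The usual way to transport the trial results assumes that the mean potential outcomes, given covariates, agree across populations.

Zhang, Liu and Zhang [1] replaced this mean exchangeability assumption by two others. The regression of $Y(1)$ on $Y(0)$ and the covariates is common to all populations, and the target control distribution is a covariate-dependent mixture of the source control distributions. The same mixture of the source treatment groups then identifies the target treated mean. They estimate the weights by minimizing a kernel discrepancy, and they state a central limit theorem for a fixed number of trials under high-level regularity conditions.

These assumptions are easier to believe when there are many trials, when the covariates are finely stratified, and when the control outcome is finely recorded. Each choice also enlarges the statistical problem. With many trials, the control distributions may be linearly dependent, so that the weights are not even identified. We determine, up to logarithms, what each choice costs for the treated mean.

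Our main results concern a $k$-level control outcome, a bounded treated outcome, and $n$ units per arm in each of $L$ strata. Put
$$\rho(n,k)=\min\big\{1,\;k^{1/4}n^{-1/2}(1+k/n)^{1/4}\big\}.$$
Our contributions are the following.

- We prove that no estimator beats $\rho(n,k)$ by more than a power of $1+\log L$, already with two trials. The error of a single stratum persists although the total sample size is proportional to $nL$.
- We construct an estimator that attains $\rho(n,k)$ up to a power of $\log(Nkn)$, for every number $N$ of trials. It requires the true weights to be convex or to satisfy an overlap condition. It needs no rank or separation condition.
- We prove that convex weights computed from control data cannot attain this rate when $N\ge k$ is large and polynomial in $k$. For a fixed small error they need order $k$ units per arm and stratum, whereas order $k^{2/3}$ suffices up to logarithms. This class includes the constrained estimator of [1].
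- We derive consequences for continuous data. With a binary outcome and continuous covariates, no Hölder smoothness of the observable regressions gives a uniform root-$n$ rate if the weights and the common regression are not required to be smooth.

Section 2 reviews earlier work and Section 3 describes the model. Section 4 gives the lower bounds, and Section 5 gives the estimator. Section 6 treats convex weights and summarizes the rates in Table 1. The proofs are in the appendices.

## 2 Related Work

The identification strategy is that of [1], which extends the binary-outcome argument of Cinelli and Pearl [2]. Zhou [3] studies a related mixture model for aggregate data and proves asymptotic normality for a fixed number of trials under a rank condition. The population label can also be viewed as an instrument for $Y(0)$. This connects the problem to inference on functionals of weakly identified functions [4] and to inference with many weak instruments [5]. As far as we know, the minimax rate in the model of [1] has not been determined.

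The closest quantitative results come from distribution testing. Testing whether two sampled distributions on $k$ points are equal or $\varepsilon$ apart takes order $\sqrt k/\varepsilon^2+k^{2/3}/\varepsilon^{4/3}$ observations [6], and $\rho$ is the inverse of this function. Aliakbarpour, Kumar and Rubinfeld [7] obtain the same complexity for testing whether a distribution is a mixture of two sampled distributions. Gerber and Polyanskiy [8] determine the complexity of deciding which of two sampled distributions generated a third sample. For two trials and one stratum, our rate is the one these works suggest, and we do not regard that case as new. The new points are the uniformity in the number of trials, the absence of averaging over strata, and the failure of convex weights.

We borrow several tools. The lower bound uses the paired perturbations of Paninski [9] and the random heavy symbols of Diakonikolas and Kane [10]. It combines them with moment matching in the style of Lepski, Nemirovski and Spokoiny [11] and Wu and Yang [12]. The estimator uses the flattening idea of [10] and the optimal design argument of Kiefer and Wolfowitz [13]; see [14] for a related use in regression. Its final form is that of the ridge-augmented synthetic control of Ben-Michael, Feller and Rothstein [15]. Their negative weights are motivated by imperfect fit, whereas in our model the population fit is exact.

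## 3 Preliminaries

### 3.1 Problem Setup

Let $D=0$ denote the target population and $D=1,\dots,N$ the source populations. The covariate $X$ takes values in $[L]=\{1,\dots,L\}$ and is uniform in the target. The control outcome $Y(0)$ takes at most $k$ values, which we label by $[k]$. The treated outcome $Y(1)$ lies in $[-1,1]$. Throughout, $N\ge2$ and $k\ge2$.

In each stratum we observe $n$ draws of $Y(0)$ from every population and $n$ draws of $Y(1)$ from every source population. All draws are independent. We write $p_i(x)\in\mathbb R^k$ for the law of $Y(0)$ given $X=x,D=i$. We write $g_i(x)=\mathbb E[Y(1)\mid X=x,D=i]$, and $\hat g_i(x)$ for the corresponding sample mean. The parameter is
$$\theta_0=\mathbb E[Y(1)\mid D=0].$$

Inequalities between vectors hold coordinatewise, and $\|z\|_S^2=z^TSz$. The letters $c,C$ denote positive absolute constants unless a subscript shows a dependence.

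### 3.2 Main Assumptions

The first assumption is the invariance of the counterfactual expectation transition mechanism (CETM) of [1].

**Assumption 1 (Invariant CETM).** For each $x$ there is a vector $m(x)\in[-1,1]^k$ such that $\mathbb E[Y(1)\mid Y(0)=y,X=x,D=i]=m_y(x)$ for $i=0,\dots,N$.

**Assumption 2 (Mixture with overlap constant $W\ge1$).** For each $x$ there is $w(x)\in\mathbb R^N$ such that
$$p_0(x)=\sum_{i=1}^Nw_i(x)p_i(x),\qquad \sum_{i=1}^N|w_i(x)|\,p_i(x)\le Wp_0(x).$$

The equality is the mixture assumption of [1]. The inequality is our addition and limits cancellation between sources. It implies $\|w(x)\|_1\le W$, and the case $W=1$ is exactly that of convex weights. Under the two assumptions,
$$g_i(x)=p_i(x)^Tm(x),\qquad \theta_0=\frac1L\sum_xp_0(x)^Tm(x)=\frac1L\sum_xw(x)^Tg(x).$$

Let $\mathcal M_W$ be the set of all such models, and let
$$R_W=\inf_{\hat\theta}\sup_{\mathcal M_W}\mathbb E|\hat\theta-\theta_0|.$$
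All our lower bounds use convex weights. They therefore hold for every $W$, and also when the weights are unrestricted.

## 4 Lower Bounds for All Estimators

### 4.1 The Cost of Outcome Levels, Strata and Trials

Under mean exchangeability, the stratified mean of one trial has error at most $(nL)^{-1/2}$. The mixture model behaves differently.

**Theorem 1.** Let $\ell=1+\log L$. For all $n,L\ge1$ and $N,k\ge2$,
$$R_1\ge c\,\frac{\rho(n+\ell,k)}{\ell}.$$

In the construction, the target coincides with one of two sources in each stratum. The two treated means differ by a fixed amount, while the distance between the two control distributions is random. We choose its law so that pooling the strata does not reveal how often the target follows the first source.

Some dependence on the number of trials is also unavoidable.

**Proposition 2.** If $L=1$, then $R_1\ge c\min\{1,\sqrt{(\log N)/n}\}$.

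### 4.2 Continuous Outcomes and Covariates

**Corollary 3.** Consider two trials under Assumptions 1 and 2 with convex weights and $Y(1)\in[-1,1]$.

(i) Suppose there is no covariate and $Y(0)$ may have any density on $[0,1]$. Then the minimax risk is at least $c$ for every sample size.

(ii) Suppose $Y(0)$ is binary, $X$ is uniform on $[0,1]^d$ in every population, and each arm contains $\bar n$ independent units. Suppose the three control regressions and the two treated regressions have Hölder norm of order $\gamma>0$ at most one. The weights and the CETM need only be measurable. Then, for large $\bar n$, the minimax risk lies between
$$c_{\gamma,d}\,\frac{\bar n^{-\gamma/(2\gamma+d)}}{\log\bar n}\qquad\text{and}\qquad C_{\gamma,d}\,\bar n^{-\gamma/(2\gamma+d)}.$$

This does not contradict the limit theorem of [1], which concerns a fixed distribution under further conditions. It shows that a uniform version requires more than smoothness of the observable regressions.

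## 5 Weight Estimation with an Optimal Design Kernel

We estimate $p_0(x)^Tm(x)$ separately in each stratum and average the results. The argument $x$ is omitted in this section.

Let $B$ be the smallest odd integer that is at least $16\log(Nkn)$. If $n<6B$, return zero. Otherwise put $\lambda=1/\lfloor n/(6B)\rfloor$ and take three disjoint folds of size $2B/\lambda$ from each control sample. Denote the empirical distributions of the first and third folds by $\tilde p_i$ and $\check p_i$. Divide the second fold into $2B$ batches of size $1/\lambda$, with empirical distributions $\hat p_i^{(1)},\dots,\hat p_i^{(2B)}$.

### 5.1 Choice of the Kernel

A positive definite matrix $S$ is a kernel on the outcome levels, and $\|p-p'\|_S$ is its maximum mean discrepancy. Let $Q=\operatorname{diag}(\tilde p_0)+I/k$. Choose a probability vector $\pi$ on the sources to maximize the determinant of
$$S^{-1}=Q+\lambda^{-1}\sum_{i=1}^N\pi_i\,\tilde p_i\tilde p_i^T.\tag{1}$$

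The kernel $S$ discounts the directions in which the source distributions are large. These are the directions in which the treated means already reveal the CETM. After this discount, every source distribution has squared norm $O(k\lambda)$ with high probability, however many sources there are.

### 5.2 Weight Estimation

For $0\le i,j\le N$, estimate $G_{ij}=p_i^TSp_j$ by
$$\hat G_{ij}=\operatorname*{median}_{1\le b\le B}\;(\hat p_i^{(2b-1)})^TS\,\hat p_j^{(2b)}.$$
Write $a(v)=(-1,v_1,\dots,v_N)^T$, with coordinates indexed from $0$. Define the nonempty polytope
$$\mathcal V=\Big\{v\in\mathbb R^N:\ \|v\|_1\le W,\ \ \sum_{i=1}^N|v_i|\tilde p_i\le4W(\tilde p_0+\lambda\mathbf 1)\Big\}.$$
The weight estimator is
$$\hat w\in\arg\min_{v\in\mathcal V}\ \max_{u\in\mathcal V}\ a(u)^T\hat G\,a(v).\tag{2}$$
This problem is convex even when $\hat G$ is not positive semidefinite.

### 5.3 Ridge Correction

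Fit the CETM by the ridge regression
$$\hat m=\arg\min_z F(z),\qquad F(z)=z^TQz+\lambda^{-1}\sum_{i=1}^N\pi_i(\hat g_i-\tilde p_i^Tz)^2.$$
The estimate in the stratum is
$$\sum_{i=1}^N\hat w_i\hat g_i+\Big(\check p_0-\sum_{i=1}^N\hat w_i\check p_i\Big)^T\hat m,\tag{3}$$
clipped to $[-1,1]$. Let $\hat\theta$ be the average of these estimates over the strata.

The vector $\hat m$ is linear in $\hat g$. Hence (3) is again a synthetic treatment group, with possibly negative weights that depend only on control data.

**Theorem 4.** For all $n,L\ge1$, $N,k\ge2$ and $W\ge1$,
$$\sup_{\mathcal M_W}\mathbb E|\hat\theta-\theta_0|\le C_W\,\rho\Big(\frac{n}{\log(Nkn)},\,k\Big).$$

Since $\rho(n/s,k)\le s^{3/4}\rho(n,k)$ for $s\ge1$, Theorems 1 and 4 give
$$\frac{c\,\rho(n,k)}{(1+\log L)^{7/4}}\ \le\ R_W\ \le\ C_W\,\rho(n,k)\,\log^{3/4}(Nkn).\tag{4}$$

## 6 The Limit of Convex Weights

Let $\mathcal C$ be the class of estimators
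$$\frac1L\sum_x\sum_{i=1}^N\hat w_i(x)\hat g_i(x)$$
in which each $\hat w(x)$ is a probability vector computed from the control data of all strata, possibly with independent randomization. When the treated regressions are fitted by stratum means, $\mathcal C$ contains the constrained estimator of [1] for every choice of kernel and regularization. It does not contain their unconstrained estimator.

**Theorem 5.** For all $n,L\ge1$ and $N,k\ge2$,
$$c\min\Big\{1,\sqrt{\frac{\min(N,k)}{n}}\Big\}\ \le\ \inf_{\hat\theta\in\mathcal C}\sup_{\mathcal M_1}\mathbb E|\hat\theta-\theta_0|\ \le\ C\min\Big\{1,\sqrt{\frac{k+\log N}{n}}\Big\}.$$
The lower bound holds even if the source control distributions are known.

**Example 1.** Let $N=k\to\infty$ and $n=\lceil k^{3/4}\rceil$. No sequence of estimators in $\mathcal C$ is uniformly consistent on $\mathcal M_1$. The estimator of Section 5 has error $O(k^{-1/16}\log^{3/4}k)$. If instead $n\ge k=N$, the worst-case error of any estimator in $\mathcal C$ exceeds the minimax risk by a factor of at least $c\,k^{1/4}/\log^{3/4}(kn)$.

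**Table 1.** Best worst-case error over $\mathcal M_1$.

| Estimators | Range | Error | Precision |
|---|---|---|---|
| All | all $N,k,L,n$ | $\min\{1,k^{1/4}n^{-1/2}+k^{1/2}n^{-3/4}\}$ | logarithms, as in (4) |
| Convex weights from control data | $k\le N\le e^k$, all $L,n$ | $\min\{1,k^{1/2}n^{-1/2}\}$ | constants |

## 7 Conclusion

For a discrete control outcome and equal arm sizes, we have found the minimax rate of the synthetic treatment group problem up to logarithms. The number of trials enters only through a logarithm. Fine strata and fine outcome levels carry polynomial costs, and restricting to convex weights computed from control data can add another.

We have not closed the logarithmic gap in (4) or constructed confidence intervals. Our upper bound does not cover signed true weights without the overlap condition. The results are theoretical, and we have not evaluated the estimator numerically.

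## Appendix A. Proofs of the Results in Section 4

In all lower bounds we take $Y(1)\in\{-1,1\}$, with conditional mean given by $m$. The law of a treated observation is then determined by $g_i$. Unused outcome levels have probability zero.

**Lemma 6.** Suppose two priors are supported on models with $\theta_0\in[0,\tau]$. Suppose their means of $\theta_0$ differ by at least $\Delta$, and their marginal laws of the data are within total variation distance $\epsilon$. Then every estimator has worst-case risk at least $(\Delta-\tau\epsilon)/2$.

*Proof.* Clip the estimator to $[0,\tau]$. Its two marginal means differ by at most $\tau\epsilon$, so its two average risks sum to at least $\Delta-\tau\epsilon$. ∎

### A.1 Proof of Theorem 1

Put $K=\lfloor k/2\rfloor$ and label $2K$ levels by $(j,s)$ with $j\in[K]$, $s=\pm1$. For a small absolute constant $c_1\le1$, let
$$n_*=100(n+\ell),\qquad a=\frac{n_*}K,\qquad J=\lceil\ell\rceil+2,$$
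$$t_1=c_1\min\big\{1,\,[Ka^2\min(a,1)]^{-1/2}\big\},\qquad \tau=\frac{\sqrt{t_1}}{8J}.$$
Then $\tau\ge c\,\rho(n+\ell,k)/\ell$. We show that $R_1\ge\tau/8$.

**Step 1: models for one stratum.** Fix $t\in I=[t_1/(4J^2),t_1]$ and $b\in\{0,1\}$, and put $\delta=\sqrt t$. Draw independent uniform signs $\sigma_j$. Independently declare each pair $j$ *heavy* with probability $\beta$, and *light* otherwise. Here $\beta=a/2$ if $a<1$, and $\beta=0$ if $a\ge1$. Define
$$\mu_\delta(j,s)=\begin{cases}1,&j\text{ heavy},\\ a(1+\delta s\sigma_j),&j\text{ light}.\end{cases}$$
The total mass $Z$ of $\mu_\delta$ does not depend on $\delta$. Let $\phi$ be the fraction of this mass on light pairs.

Call the heavy pattern *good* if it has at most $3n_*/4$ heavy pairs. By the Chernoff bound, this fails with probability at most $e^{-n_*/24}$. For a good pattern the light mass is at least $n_*/2$ and the heavy mass is at most $3n_*/2$. Hence $Z\ge n_*/2$ and $\phi\ge1/4$.

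For a good pattern set
$$p_0=\mu_{b\delta}/Z,\qquad p_1=\mu_\delta/Z,\qquad p_2=\mu_0/Z.$$
Let all further sources be uniform on the $2K$ levels. Set $m_{(j,s)}=\tau s\sigma_j/(\delta\phi)$ on light pairs and $m=0$ elsewhere. Since $\tau\le\delta/4$, we have $\|m\|_\infty\le1$. Since $p_0\in\{p_1,p_2\}$, this is a model with convex weights. It satisfies
$$g_1=\tau,\qquad g_i=0\ \ (i\ge2),\qquad p_0^Tm=b\tau.$$
The treated samples and the sources $i\ge3$ have laws that do not depend on any random parameter. We may ignore them.

**Step 2: an analytic bound.** Consider first independent Poisson counts for populations $0,1,2$, with intensities $\mu_{b\delta},\mu_\delta,\mu_0$. Let $F_b(t)$ be their joint mass function, averaged over the signs and over all heavy patterns.

It is the product of $K$ copies of
$$f_{b,t}=\beta h+(1-\beta)\,l\,\Psi_t.$$
Here $h$ and $l$ are the mass functions of six independent Poisson variables with means $1$ and $a$, respectively, and
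$$\Psi_t=\tfrac12\big[(1+\delta)^U(1-\delta)^V+(1-\delta)^U(1+\delta)^V\big].$$
The variables $U$ and $V$ are the total counts at $(j,+)$ and $(j,-)$ in the $1+b$ perturbed populations. The expression $\Psi_t$ is even in $\delta$, so it is a polynomial in $t$. We use it to define $F_b(t)$ for complex $t$. At $t=0$ neither $f_0:=f_{b,0}$ nor $F(0):=F_b(0)$ depends on $b$.

The Poisson generating function gives, for complex $t$,
$$\mathbb E_l\Psi_t=1,\qquad \mathbb E_l|\Psi_t|^2=\cosh\big(2(1+b)a|t|\big).$$
Moreover, $\Psi_t=1$ when $U+V\le1$. When $U+V\ge2$ and $a<1$,
$$\frac l{f_0}\le\frac{l}{\beta h}\le\frac{e^6a^2}{\beta}=2e^6a.$$
When $a\ge1$, we have $l/f_0=1$. Therefore
$$\sum\frac{|f_{b,t}-f_0|^2}{f_0}\le2e^6\min(a,1)\big(\cosh(4a|t|)-1\big).$$

Since $at_1\le c_1$, we can choose $c_1$ so that the right side is at most $1/K$ whenever $|t|\le4t_1$. For such $t$,
$$\|F_b(t)\|_1^2\le\sum\frac{|F_b(t)|^2}{F(0)}\le(1+1/K)^K<4.$$
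Write $F_b(t)=\sum_{r\ge0}A_{b,r}t^r$. Applying Cauchy's formula to each coordinate on the circle $|t|=4t_1$ and summing gives
$$\|A_{b,r}\|_1\le2(4t_1)^{-r}.\tag{5}$$

**Step 3: two priors.** For a polynomial $P$ of degree at most $J$, Markov's inequality states that $\sup_{[0,t_1]}|P'|\le2J^2t_1^{-1}\sup_{[0,t_1]}|P|$. Thus
$$\sup_{[0,t_1]}|P|\le\sup_I|P|+\tfrac12\sup_{[0,t_1]}|P|,$$
and so $|P(0)|\le2\sup_I|P|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $I$ with total variation $\|\nu\|\le2$ and $\int P\,d\nu=P(0)$ for all such $P$. In particular $\nu(I)=1$ and $\|\nu\|\ge1$. By (5),
$$\Big\|\int F_b(t)\,d\nu(t)-F(0)\Big\|_1\le4\sum_{r>J}4^{-r}\le2\cdot4^{-J}.$$

Under both priors, draw $t$ from $|\nu|/\|\nu\|$. Under the first, set $b=1$ on the positive part of $\nu$ and $b=0$ on its negative part. Under the second, reverse these values.

The two means of $b$ differ by $1/\|\nu\|\ge1/2$. The two marginal laws of the counts differ by $\|\nu\|^{-1}\int(F_1-F_0)\,d\nu$. Their total variation distance is therefore at most $2\cdot4^{-J}$.

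**Step 4: fixed sample sizes and many strata.** Condition both priors on a good heavy pattern. This leaves the law of $(t,b)$ unchanged and moves each marginal law by at most $e^{-n_*/24}$.

Given the parameters, each population has a Poisson total with mean $Z\ge n_*/2\ge2n$. All three totals are at least $n$, except with probability at most $3e^{-n_*/16}$. When they are, we randomly order the observations and keep the first $n$. This operation does not depend on the parameters, and it produces the required samples from $p_0,p_1,p_2$. The two marginal laws in the original experiment are thus within $2\cdot4^{-J}+8e^{-n_*/24}$ for one stratum.

Draw the strata independently. The total variation distance for all the data is at most
$$L\big(2\cdot4^{-J}+8e^{-n_*/24}\big)\le\tfrac18+\tfrac18=\tfrac14.$$
We have $\theta_0\in[0,\tau]$, and its two prior means differ by at least $\tau/2$. Lemma 6 gives $R_1\ge\tau/8$. ∎

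### A.2 Proof of Proposition 2

Use two levels $\pm1$. Put $\delta^2=\min\{1,(\log N)/(40n)\}$ and $p_0(\pm1)=(1\pm\delta)/2$. One uniformly chosen source has control law $p_0$, and the others are uniform. Under the first prior $m_y=y$, so $\theta_0=\delta$. Under the second $m=0$, so $\theta_0=0$.

Compare each marginal law with the reference law in which the target follows $p_0$ and all source observations are fair signs. The likelihood ratio is an average of $N$ independent variables with mean one and second moment at most $(1+\delta^2)^{2n}\le N^{1/20}$. The chi-squared divergence is at most $(N^{1/20}-1)/N\le1/20$.

Each marginal law is therefore within total variation $1/8$ of the reference. Lemma 6 gives $R_1\ge3\delta/8$. ∎

### A.3 Proof of Corollary 3

(i) Spread each of the $k$ levels uniformly over its own subinterval of $[0,1]$, and keep the CETM constant on that subinterval. The position within a subinterval carries no information. Apply Theorem 1 with $L=1$ and let $k\to\infty$.

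(ii) Put $M=\lceil\bar n^{1/(2\gamma+d)}\rceil$, $L=M^d$ and $n=\lceil2\bar n/L\rceil$, so that $n\asymp M^{2\gamma}$. Use the priors of Appendix A.1 with $k=2$. There are no heavy pairs. With $u=(1/2,1/2)^T$, their models satisfy
$$\|p_i(x)-u\|_\infty\le n^{-1/2},\qquad |g_i(x)|\le n^{-1/2},\qquad u^Tm(x)=0.$$

Divide $[0,1]^d$ into $L$ equal cubes. Take a nonzero smooth function $0\le\psi\le1$ supported inside the open unit cube, and let $\psi_x$ be its rescaling to cube $x$. At a point $\xi$ of cube $x$, use the control laws
$$u+\psi_x(\xi)\big(p_i(x)-u\big),$$
the weights $w(x)$, and the CETM $m(x)$.

Both assumptions hold, and the treated regressions are $\psi_x(\xi)g_i(x)$. The target mean is $\int\psi$ times its value in the stratified model. Since $n^{-1/2}M^\gamma$ is bounded, all five Hölder norms are at most one if $\psi$ is multiplied by a small constant depending on $\gamma$ and $d$.

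These data can be simulated from the stratified data. For each unit, draw $\xi$ uniformly. With probability $\psi_x(\xi)$, use the next unused observation of its arm in stratum $x$; otherwise use a fair coin. The simulation runs out of observations with probability at most $5Le^{-\bar n/(3L)}$, which is at most $1/16$ for large $\bar n$.

The two marginal laws are thus within total variation $3/8$. Lemma 6 gives risk at least $\tau\int\psi/16$, and $\tau\asymp M^{-\gamma}/\log\bar n$.

For the upper bound, each of the five Hölder regressions can be estimated with expected $L^1$ error $O(\bar n^{-\gamma/(2\gamma+d)})$, the classical rate for bounded responses and uniform design [16]. At each $\xi$, choose convex weights by $\ell_1$ matching of the estimated control laws. By (9) below, the error in the conditional treated mean is at most $\max_i|\hat g_i-g_i|+4\max_i\|\hat p_i-p_i\|_1$. Integrating over $\xi$ completes the proof. ∎

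## Appendix B. Proof of Theorem 4

By the triangle inequality, it suffices to treat one stratum. If $n<6B$, the claimed bound is at least a constant and the result is immediate. Otherwise $1/n\le\lambda\le\min\{1,C\log(Nkn)/n\}$. Write
$$\kappa=1+k\lambda,\qquad P_i=\operatorname{diag}(p_i),\qquad p_v=\sum_{i=1}^Nv_ip_i.$$
From (1) we have
$$S\preceq Q^{-1}\preceq kI,\qquad SQS\preceq S.$$

**Step 1: a good event.** Consider the following bounds, for all relevant $i$:
$$p_i\le2\tilde p_i+\lambda\mathbf 1,\quad \tilde p_i\le2p_i+\lambda\mathbf 1,\quad \|\tilde p_i-p_i\|_2^2\le\lambda,\quad (\hat g_i-\tilde p_i^Tm)^2\le\lambda.\tag{6}$$
Each fold has size $2B/\lambda$.

- By Bernstein's inequality, $|\tilde p_i(y)-p_i(y)|\le(p_i(y)+\lambda)/2$ except with probability $2e^{-3B/14}$. This gives the first two bounds.
- We have $\mathbb E\|\tilde p_i-p_i\|_2\le\sqrt\lambda/2$. By McDiarmid's inequality, the third bound fails with probability at most $e^{-B/2}$.
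- Both $\hat g_i$ and $\tilde p_i^Tm$ have mean $g_i$. By Hoeffding's inequality, the fourth bound fails with probability at most $4e^{-B/4}$.

Now condition on the first folds, which fixes $S$. A batch distribution from population $i$ has covariance at most $\lambda P_i$. The two factors in each product defining $\hat G_{ij}$ are independent, even when $i=j$. Each product therefore has mean $G_{ij}$ and variance at most
$$\sigma_{ij}^2=\lambda^2\operatorname{tr}(SP_iSP_j)+\lambda\,p_j^TSP_iSp_j+\lambda\,p_i^TSP_jSp_i.$$
By Chebyshev's inequality, a product deviates by more than $2\sigma_{ij}$ with probability at most $1/4$. By Hoeffding's inequality, its median satisfies
$$|\hat G_{ij}-G_{ij}|\le2\sigma_{ij}\tag{7}$$
except with probability $e^{-B/8}$.

Let $\mathcal E$ be the event that (6) and (7) hold for all indices. Then $\Pr(\mathcal E^c)\le CN^2ke^{-B/8}\le Cn^{-2}$. The event does not involve the third folds. Steps 2–4 are carried out on $\mathcal E$.

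**Step 2: all control laws have small norm.** The derivative of $\log\det S^{-1}$ with respect to $\pi_j$ is $\lambda^{-1}\|\tilde p_j\|_S^2$. Optimality of $\pi$ on the simplex gives, for every source $j$,
$$\lambda^{-1}\|\tilde p_j\|_S^2\le\lambda^{-1}\sum_i\pi_i\|\tilde p_i\|_S^2=\operatorname{tr}\big(S(S^{-1}-Q)\big)\le k.$$
Also $\|p_j-\tilde p_j\|_S^2\le k\lambda$, by (6) and $S\preceq kI$. Hence $\|p_j\|_S\le2\sqrt{k\lambda}$ for every source. Since $p_0=p_w$ and $\|w\|_1\le W$,
$$\max_{0\le j\le N}\|p_j\|_S^2\le4W^2k\lambda.\tag{8}$$

**Step 3: uniform accuracy of the discrepancy.** By Assumption 2 and (6),
$$\sum_i|w_i|\tilde p_i\le2Wp_0+W\lambda\mathbf 1\le4W\tilde p_0+3W\lambda\mathbf 1,$$
so $w\in\mathcal V$.

For $v\in\mathcal V$, let $T_v=\sum_{i=0}^N|a_i(v)|P_i$. We have $\operatorname{diag}(\tilde p_0)+\lambda I\preceq\kappa Q$. Together with (6) and the definition of $\mathcal V$, this gives
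$$T_v\preceq11W\kappa Q,\qquad \operatorname{tr}T_v=\|a(v)\|_1\le2W.$$
Consequently, for all $u,v\in\mathcal V$ and all $j$,
$$\operatorname{tr}(ST_uST_v)\le11W\kappa\operatorname{tr}(ST_v)\le22W^2\kappa k,$$
$$p_j^TST_uSp_j\le11W\kappa\|p_j\|_S^2\le44W^3\kappa k\lambda,$$
where the last step uses (8). Substituting into the definition of $\sigma_{ij}^2$ yields
$$\sum_{i,j}|a_i(u)|\,|a_j(v)|\,\sigma_{ij}^2\le C_W\kappa k\lambda^2.$$
By (7) and the Cauchy–Schwarz inequality,
$$\sup_{u,v\in\mathcal V}\big|a(u)^T(\hat G-G)a(v)\big|\le\eta,\qquad \eta=C_W\lambda\sqrt{\kappa k}.$$

**Step 4: the two fitted quantities.** The mixture assumption gives $Ga(w)=0$. By (2),
$$\|p_{\hat w}-p_0\|_S^2=a(\hat w)^TGa(\hat w)\le\max_{u\in\mathcal V}a(u)^T\hat Ga(\hat w)+\eta\le\max_{u\in\mathcal V}a(u)^T\hat Ga(w)+\eta\le2\eta.$$

For the ridge regression, $\operatorname{tr}Q=2$ and (6) give $F(m)\le3$. Since $F(m)=F(\hat m)+\|m-\hat m\|_{S^{-1}}^2$, we obtain
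$$\|m-\hat m\|_{S^{-1}}^2\le3,\qquad \hat m^TQ\hat m\le3.$$

**Step 5: the error.** The difference between (3) and $p_0^Tm$ is exactly
$$\hat w^T(\hat g-g)+(p_{\hat w}-p_0)^T(m-\hat m)-\sum_{i=0}^Na_i(\hat w)(\check p_i-p_i)^T\hat m.$$

The first term has second moment at most $W^2/n$, because $\hat w$ is independent of the treated samples.

On $\mathcal E$, the second term is at most $\sqrt{6\eta}$ in absolute value, by Step 4.

Conditionally on everything except the third folds, the last term has mean zero. On $\mathcal E$, its conditional variance is at most
$$\lambda\sum_{i=0}^Na_i(\hat w)^2\,\hat m^TP_i\hat m\le\lambda W\hat m^TT_{\hat w}\hat m\le33W^2\kappa\lambda.$$
Since $\kappa\le2k$, this is at most $C_W\lambda\sqrt{\kappa k}$.

Clipping does not increase the error and bounds it by $2$ on $\mathcal E^c$. The risk is therefore at most
$$\min\big\{2,\ C_W\lambda^{1/2}k^{1/4}(1+k\lambda)^{1/4}\big\}.$$
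The bound $\lambda\le C\log(Nkn)/n$ completes the proof. ∎

## Appendix C. Proof of Theorem 5

### C.1 The Lower Bound

Put $K=\min\{N-1,\lfloor k/2\rfloor\}\ge\min(N,k)/3$, and use the levels $(j,\pm)$ for $j\in[K]$. Source $j\le K$ is the point mass at $(j,+)$. All remaining sources, of which there is at least one, are uniform on the $2K$ levels. These control laws are fixed and may be revealed to the estimator.

Let $\epsilon=\min\{1,\sqrt{2K/n}\}$ and $\zeta=1+\epsilon$. Independently in each stratum, draw $l_1,\dots,l_K$ independently and uniformly from $\{0,1,2\}$. Set
$$p_0(j,+)=\frac{\zeta^{l_j}}Z,\qquad p_0(j,-)=\frac1Z,\qquad Z=\sum_j(1+\zeta^{l_j})\in[2K,5K].$$
This is a convex mixture, with weight $(\zeta^{l_j}-1)/Z$ on source $j$ and weight $2K/Z$ on a uniform source. Define
$$m_{(j,\pm)}=\pm z_{l_j},\qquad (z_0,z_1,z_2)=\Big(-1,\ \frac1{15},\ -\frac1{225}\Big).$$
Then $g_j=z_{l_j}$ for $j\le K$, and the other treated means are zero. Since $\zeta^2-1\le3\epsilon$, the prior mean of the parameter satisfies
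$$\mathbb E\theta_0\ge\frac K3\Big(\frac{\epsilon}{15\cdot5K}-\frac{3\epsilon}{225\cdot2K}\Big)=\frac\epsilon{450}.$$

We show that every estimator in $\mathcal C$ has nonpositive mean under this prior. Fix a stratum and $j\le K$. Condition on all control data, on the estimator's randomization, and on all the labels except this $l_j$. The posterior probability of $l_j=r$ is proportional to
$$f_r=\zeta^{rT}(A+\zeta^r)^{-n},$$
where $T$ is the target count at $(j,+)$ and $A=Z-\zeta^{l_j}\ge2K-1$ does not depend on $l_j$. For every value of $T$,
$$\frac{f_1^2}{f_0f_2}=\Big(1+\frac{A\epsilon^2}{(A+\zeta)^2}\Big)^n\le\exp\Big(\frac{n\epsilon^2}{2K}\Big)<4.$$
It follows that
$$\frac{f_1}{15}\le2\sqrt{\frac{f_0f_2}{225}}\le f_0+\frac{f_2}{225}.$$
Thus the posterior mean of $g_j=z_{l_j}$ is nonpositive, whatever the data.

The weight $\hat w_j$ is nonnegative and is fixed by the conditioning. Given the parameters, it is independent of the treated samples. Hence $\mathbb E[\hat w_j\hat g_j]=\mathbb E[\hat w_jg_j]\le0$. The uniform sources contribute mean zero. Summing over sources and strata gives $\mathbb E\hat\theta\le0$, so the average risk is at least $\epsilon/450$.

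### C.2 The Upper Bound

In each stratum let $\hat p_i$ be the empirical control law, and put $\Delta=\max_{0\le i\le N}\|\hat p_i-p_i\|_1$. Choose a probability vector $\hat w$ to minimize $\|\sum_i\hat w_i\hat p_i-\hat p_0\|_1$. The true weights give a value of at most $2\Delta$, so
$$|\hat w^Tg-p_0^Tm|\le\Big\|\sum_i\hat w_ip_i-p_0\Big\|_1\le4\Delta.\tag{9}$$

Each $\|\hat p_i-p_i\|_1$ has mean at most $\sqrt{k/n}$. By McDiarmid's inequality, it is sub-Gaussian with variance proxy $1/n$. Hence $\mathbb E\Delta\le C\sqrt{(k+\log N)/n}$.

Finally, $\mathbb E|\hat w^T(\hat g-g)|\le n^{-1/2}$ by independence, and the total error never exceeds $2$. Averaging over the strata proves the upper bound. ∎
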